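# Partial Proportionality for Indivisible Items with Externalities: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of indivisible items among $n$ agents with additive valuations and externalities of either sign. Partial proportionality asks that no agent would gain in expectation if the items held by a group of at most $k$ agents, herself included, were redistributed uniformly at random within that group. It links envy-freeness to average-share proportionality, each of which can be guaranteed up to $\Theta(\sqrt n)$ items. We show that the groups in between are much more demanding: for $3\le k\le n$, the optimal relaxation is $\Theta\big(n\min\{k,\sqrt{k\log(en/k)}\}\big)$ items. Guarding against every permutation of $k\ge2$ bundles costs $\Theta(nk)$ items. A single allocation attains all of these bounds, although our proof gives no efficient algorithm. The lower bounds hold for binary valuations without chores.

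## 1 Introduction

Many fairness concepts for indivisible items compare an allocation with a rearrangement of its bundles. Envy-freeness (EF) compares it with a swap, and proportionality compares it with a uniformly random reassignment. If agents have additive valuations and care only about their own bundles, the choice of rearrangement hardly matters. An allocation that is envy-free up to one item (EF1) always exists, and it passes all such comparisons up to one item.

With *externalities*, an agent also cares about who holds the other bundles. A hospital may be content with its own equipment and still object that a scanner went to a distant clinic rather than to its partner. Aziz, Suksompong, Sun, and Walsh (2023) observed that EF then no longer implies proportionality, in particular the average-share version PROP-Ave. To connect the two, they introduced *$k$-partial proportionality* ($k$-P-PROP), which imposes PROP-Ave within every group of at most $k$ agents. The condition for pairs is EF, and the condition for the group of all agents is PROP-Ave.

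Indivisibility rules out exact guarantees. For EF, Connor et al. (2026) proved that the best attainable relaxation is $\Theta(\sqrt n)$ items, and we will see that the same holds for PROP-Ave. This raises a question that appears not to have been asked: *up to how many items can partial proportionality be guaranteed?* The two ends suggest that the answer should again be $\Theta(\sqrt n)$. This is false already for groups of three.

Our results concern complete allocations under additive valuations and externalities, with no restriction on signs or magnitudes. Within a group, an agent counts the value she derives from that group's items (see Section 4). "Up to $c$ items" means that she can reach her benchmark by moving at most $c$ items inside the group.

First, we prove that for every $3\le k\le n$ the optimal relaxation of $k$-P-PROP is $\Theta(\phi(n,k))$, where
$$\phi(n,k)=n\cdot\min\Big\{k,\ \sqrt{k\log(en/k)}\Big\}.$$
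It jumps from order $\sqrt n$ to order $n$ between $k=2$ and $k=3$, grows linearly until $k$ is about $\log n$, and ends at order $n^{3/2}$.

Second, we consider *$k$-stability*, under which no agent gains from any permutation of at most $k$ bundles. Its optimal relaxation is $\Theta(nk)$ for every $2\le k\le n$. Thus, for $3\le k\le\log n$, a random reshuffle is as costly to guard against as the worst one.

Third, we show that one allocation attains the optimal order for EF, PROP-Ave, and all of the above concepts at once. It can be drawn from a lottery that gives every item to every agent with probability $1/n$. This yields a mechanism that is truthful in expectation and envy-free up to $O(\sqrt n)$ items, compared with $O(n)$ for the mechanism of Connor et al. We make no claim about its running time.

Finally, we collect these bounds in a quantitative taxonomy of fairness concepts.

## 2 Related Work

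Velez (2016) defined envy under externalities by swapping bundles. For cake cutting, Brânzei, Procaccia, and Zhang (2013) also studied *swap stability*, which is our 2-stability. PROP-Ave is due to Seddighin, Saleh, and Ghodsi (2021). Aziz et al. (2018) studied proportionality within subgroups in the absence of externalities.

For indivisible items with externalities, Aziz et al. (2023) defined envy-freeness up to $c$ items (EF$c$), and Deligkas et al. (2024) studied the complexity of EF1 and EFX. The closest work to ours is the $\Theta(\sqrt n)$ bound of Connor et al. (2026), which concerns swaps that involve the envious agent herself. We know of no earlier bounds on relaxations of $k$-P-PROP for $k\ge3$, or of stability.

Our methods come from discrepancy theory. Manurangsi and Suksompong (2022) applied it to fair division, and we borrow their idea of treating the largest values separately. Our hard instance uses many copies of each item, following Manurangsi and Meka (2026). Our rounding lemma rests on the resolution of the Komlós conjecture by Guo, Fang, and Lu, through the elementary proof of Karingula and Lovett (2026); see Guo, Fang, and Lu (2026) for an algorithmic version of that theorem. The shape of $\phi$ reflects the imbalance bounds of Erdős and Spencer (1972, 1974) for two-colored graphs.

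## 3 Model

Let $N$ be a set of $n\ge2$ agents and $A$ a finite set of items. An allocation $\pi=(\pi_1,\dots,\pi_n)$ is a partition of $A$, and $\pi(a)$ denotes the holder of item $a$. Agent $i$ derives value $V_i(j,a)\in\mathbb R$ when agent $j$ holds $a$. We write $V_i(j,B)=\sum_{a\in B}V_i(j,a)$ and $V_i(\pi)=\sum_jV_i(j,\pi_j)$.

Valuations are *binary* if all values lie in $\{0,1\}$. They have *no chores* if $V_i(i,a)\ge V_i(j,a)$ for all $i,j,a$. Logarithms are natural unless a base is given, and all implied constants are absolute.

The gain of agent $i$ when agents $j$ and $\ell$ swap bundles is
$$D_i(j,\ell)=V_i(j,\pi_\ell)+V_i(\ell,\pi_j)-V_i(j,\pi_j)-V_i(\ell,\pi_\ell).$$
An allocation is EF if $D_i(i,j)\le0$ for all $i,j$.

## 4 Partial Proportionality and Stability

In this section, we put all of our fairness concepts in a common form.

A *requirement* is a triple $(i,S,Q)$ consisting of an agent $i$, a group $S\subseteq N$, and a doubly stochastic matrix $Q$ indexed by $S$. We view $Q_{j\ell}$ as the probability that $j$ receives the bundle of $\ell$. Agent $i$ values the group's items, before and after this reshuffle, at
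$$V_i(\pi,S)=\sum_{\ell\in S}V_i(\ell,\pi_\ell)\qquad\text{and}\qquad V_i(\pi,Q)=\sum_{j,\ell\in S}Q_{j\ell}V_i(j,\pi_\ell).$$

**Definition 4.1 (Up to $c$ Items).** An allocation $\pi$ satisfies $(i,S,Q)$ *up to $c$ items* if moving at most $c$ items between members of $S$ yields an allocation $\pi'$ with $V_i(\pi',S)\ge V_i(\pi,Q)$.

Let $U_S$ be the matrix indexed by $S$ whose entries all equal $1/|S|$.

**Definition 4.2 ($k$-P-PROP).** An allocation is *$k$-P-PROP up to $c$ items* if it satisfies $(i,S,U_S)$ up to $c$ items whenever $i\in S$ and $|S|\le k$.

**Definition 4.3 ($k$-Stability).** An allocation is *$k$-stable up to $c$ items* if it satisfies $(i,S,Q)$ up to $c$ items for every $i\in N$, every $S$ with $|S|\le k$, and every permutation matrix $Q$.

The exact concepts correspond to $c=0$. PROP-Ave consists of the requirements $(i,N,U_N)$, and EF consists of those in which $S=\{i,j\}$ and $Q$ is the swap. Moving items is how Aziz et al. (2023) relax their share-based concepts. For EF, it gives exactly their EF$c$, because deleting an item lowers $D_i(i,j)$ by the amount that $i$ gains from moving it to the other bundle.

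**Remark.** The displayed definition of $k$-P-PROP in Aziz et al. (2023) has $V_i(\pi)$ in place of $V_i(\pi,S)$. Their proof that EF implies 2-P-PROP uses $V_i(\pi,S)$, and we follow that reading. With $V_i(\pi)$, the implication would fail when all values equal $-1$. For nonnegative valuations, our upper bounds hold under both readings. Our lower bounds concern Definition 4.2.

Grouping terms by unordered pairs gives
$$V_i(\pi,U_S)-V_i(\pi,S)=\frac{F_i(S)}{|S|},\qquad\text{where } F_i(S)=\sum_{\{j,\ell\}\subseteq S}D_i(j,\ell).\tag{1}$$
Hence 2-P-PROP is the same as EF. From three agents on, swaps between other agents enter the sum.

**Example 4.4.** There are four agents. Agent 3 holds $3t$ copies of an item $a$, and agent 4 holds $3t$ copies of an item $b$. All values are zero except $V_1(2,a)=V_1(4,b)=1$. This allocation is EF and PROP-Ave. In the group $\{1,2,3\}$, however, agent 1 has value $0$ and benchmark $t$, so she needs to move $t$ items.

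## 5 Upper Bounds

In this section, we construct one allocation that meets all of our upper bounds. We first state a rounding lemma and then apply it.

For a function $f:A\times N\to\mathbb R$, let
$$f(\pi)=\sum_a f(a,\pi(a)),\qquad \bar f=\frac1n\sum_{a,\ell}f(a,\ell),\qquad \operatorname{err}(f)=f(\pi)-\bar f.$$
A lottery over allocations is *uniform* if it gives each item to each agent with probability $1/n$.

**Lemma 5.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a finite family of functions $A\times N\to\mathbb R$ with $\sum_{f\in\mathcal F}f(a,\ell)^2\le1$ for all $(a,\ell)$. Suppose we are given finitely many vectors $u\in\mathbb R^{\mathcal F}$ and functions $z:A\times N\to[0,1]$, each with its own weight $\lambda\ge1$, such that $\sum e^{-\lambda^2}\le1$. Then there is a uniform lottery in which every allocation satisfies:*

*(a) $|\operatorname{err}(f)|\le C$ for every $f\in\mathcal F$;*

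*(b) $|\sum_fu_f\operatorname{err}(f)|\le C\lambda\|u\|_2$ for every given $u$;*

*(c) $|\operatorname{err}(z)|\le C(\lambda\sqrt{\bar z}+\lambda^2)$ for every given $z$.*

In words, the errors on $\mathcal F$ behave like bounded independent noise, while functions of small mass behave as they would under a random allocation. The proof is in Appendix A.

**Theorem 5.2.** *Every instance with additive valuations and externalities admits a uniform lottery in which every allocation is simultaneously*

1. *EF and PROP-Ave up to $O(\sqrt n)$ items;*
2. *$k$-stable up to $O(nk)$ items, for all $2\le k\le n$;*
3. *$k$-P-PROP up to $O(\phi(n,k))$ items, for all $2\le k\le n$.*

The difficulty is that the items that count as large differ from group to group, and there are exponentially many groups. We will express each requirement through polynomially many functions that do not depend on the group, leaving a remainder of small mass.

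*Proof.* We assign a target $\gamma$ and a weight $\lambda$ to each requirement as in Table 1. A *class* consists of all requirements of type 1, or of all requirements of type 2 or of type 3 with a given group size $s\ge2$. In a class with $M$ members, we set $\lambda^2=\log(12nM)$.

| Type | Requirement | $M$ at most | $\lambda^2$ | $\gamma$ |
|---|---|---|---|---|
| 1 | EF or PROP-Ave | $n^2$ | $O(\log n)$ | $\sqrt n$ |
| 2 | $Q$ a permutation | $n^{s+1}$ | $O(s\log n)$ | $ns$ |
| 3 | $i\in S$ and $Q=U_S$ | $n(en/s)^s$ | $O(s\log(en/s))$ | $\phi(n,s)$ |

*Table 1: The three types of requirements.*

Let $\rho=\lceil\sqrt n\rceil$. Since $s\log(en/s)\le n$ and $\log n=O(\sqrt n)$, we have
$$\lambda^2=O(\gamma)\ \text{ for all types},\qquad \rho\lambda^2=O(\gamma)\ \text{ for types 2 and 3}.\tag{2}$$
Let $K\ge2$ be a large constant, chosen at the end, and put $c=\lceil K\gamma\rceil$. Until then, implied constants do not depend on $K$. We show that every requirement is satisfied up to $2c$ items. This suffices because $\phi(n,s)$ increases with $s$. By adding items whose values are all zero, we may assume that $A$ is as large as needed.

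**Step 1: One function per requirement.** Fix $(i,S,Q)$. For $\ell\in S$, let
$$g(a,\ell)=\max_{j\in S}V_i(j,a)-V_i(\ell,a)\ge0.$$
This is the most that $i$ can gain by moving $a$ away from $\ell$. Let $Z$ consist of $cn$ pairs in $A\times S$ with the largest values of $g$, and let $\tau$ be the smallest value of $g$ on $Z$. We identify $Z$ with its indicator function, so that $\bar Z=c$. Put $\hat g=\min\{g,\tau\}$ and
$$h(a,\ell)=\frac1\tau\sum_{j\in S}Q_{j\ell}\big(\hat g(a,\ell)-\hat g(a,j)\big)\qquad(\ell\in S).$$
Set $h(a,\ell)=0$ if $\ell\notin S$ or $\tau=0$. Then $|h|\le1$, and $\bar h=0$ because $Q$ is doubly stochastic. None of these objects depends on the allocation.

For an allocation $\pi$, let $W$ be the sum of $g(a,\pi(a))-\tau$ over the items with $(a,\pi(a))\in Z$. We have $V_i(j,a)-V_i(\ell,a)=g(a,\ell)-g(a,j)\le g(a,\ell)-\hat g(a,j)$, and therefore
$$V_i(\pi,Q)-V_i(\pi,S)\le\tau h(\pi)+W.$$
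Moving each item with $(a,\pi(a))\in Z$ to $i$'s preferred holder in $S$ gains exactly $\tau Z(\pi)+W$. It is thus enough to ensure that
$$|\operatorname{err}(Z)|\le c/2\qquad\text{and}\qquad \operatorname{err}(h)\le c/2.\tag{3}$$

**Step 2: A small common family.** Let $J=8+\lceil\log_2K\rceil$. Then $\rho^J\ge4Kn^3>cn$ for every requirement. For agents $i$ and $j\ne\ell$, write $w(a)=V_i(j,a)-V_i(\ell,a)$. For $b\in\{0,\dots,J\}$, let $\theta^b_{ij\ell}$ be the $\rho^b$-th largest of the numbers $|w(a)|$. Define
$$f^b_{ij\ell}(a,\ell)=w(a)/\theta^b_{ij\ell}\qquad\text{if }0<|w(a)|\le\theta^b_{ij\ell},$$
and let $f^b_{ij\ell}$ be zero on all other pairs in $A\times N$.

Let $\mathcal F$ consist of all functions $f^b_{ij\ell}/(n\sqrt{2(J+1)})$, together with $h/\sqrt{6n}$ for each requirement of type 1. At any pair $(a,\ell)$, at most $n^2(J+1)$ functions of the first kind and at most $3n$ of the second kind are nonzero. Hence $\mathcal F$ satisfies the hypothesis of Lemma 5.1.

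**Step 3: Expressing the other requirements.** Fix a requirement of type 2 or 3 with $\tau>0$. Let $E_\ell=\{a:g(a,\ell)>\tau\}$, so that $\sum_{\ell\in S}|E_\ell|\le cn$.

For distinct $j,\ell\in S$, put $\nu_{j\ell}=|E_j|+|E_\ell|$, and let $b=b(j,\ell)\le J$ be the least nonnegative integer with $\rho^b>\nu_{j\ell}$. Every item outside $E_j\cup E_\ell$ satisfies
$$\hat g(a,\ell)-\hat g(a,j)=w(a)\in[-\tau,\tau].$$
Thus fewer than $\rho^b$ items have $|w(a)|>\tau$, and so $\theta^b_{ij\ell}\le\tau$. Moreover, at most $\rho^b-1\le\rho\nu_{j\ell}$ items have $|w(a)|>\theta^b_{ij\ell}$. Consequently,
$$\frac{\hat g(a,\ell)-\hat g(a,j)}{\tau}-\frac{\theta^b_{ij\ell}}{\tau}f^b_{ij\ell}(a,\ell)$$
lies in $[-2,2]$ and is nonzero for at most $(1+\rho)\nu_{j\ell}$ items. Multiplying by $Q_{j\ell}$ and summing, we obtain
$$h=\sum_{j\ne\ell}u_{j\ell}\,f^{b(j,\ell)}_{ij\ell}+z,\qquad 0\le u_{j\ell}\le Q_{j\ell},\quad |z|\le2.\tag{4}$$
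Since $Q$ is doubly stochastic, the remainder has mass
$$\overline{|z|}\le\frac{2(1+\rho)}n\sum_{j\ne\ell}Q_{j\ell}\nu_{j\ell}\le4(1+\rho)c.$$
We also have $\|u\|_1\le s$, and $\|u\|_2\le1$ for type 3.

**Step 4: Rounding.** Apply Lemma 5.1 with every function $Z$ and, for every decomposition (4), with the vector $u$ and the positive and negative parts of $z/2$. Each receives the weight of its requirement. There are at most $3n$ classes and at most four objects per requirement, so $\sum e^{-\lambda^2}\le1$.

By (c) and (2), $|\operatorname{err}(Z)|=O(\sqrt K\gamma)$. For type 1, (a) gives $|\operatorname{err}(h)|=O(\gamma)$. For types 2 and 3, either $h=0$, or (a)–(c) applied to (4) give
$$|\operatorname{err}(h)|=O\Big(n\sqrt J\min\{\|u\|_1,\lambda\|u\|_2\}+\lambda\sqrt{\rho c}+\lambda^2\Big)=O\big((\sqrt J+\sqrt K)\gamma\big).$$
Since $J=O(\log K)$ and $c\ge K\gamma$, condition (3) holds once $K$ is a large enough absolute constant. ∎

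Under a uniform lottery, every agent's expected value is the same whatever valuations are reported. This gives the following consequence.

**Corollary 5.3.** *For additive valuations and externalities, there is a mechanism that is truthful in expectation and always returns an allocation with the guarantees of Theorem 5.2. In particular, the allocation is EF$c$ with $c=O(\sqrt n)$.*

## 6 Lower Bounds

In this section, we show that the preceding bounds are optimal. One instance serves for stability and for all group sizes $k\ge3$.

**Theorem 6.1.** *For every $n$, there is a binary instance without chores in which*

1. *any allocation that is $k$-stable up to $c$ items, where $2\le k\le n$, has $c=\Omega(nk)$;*
2. *any allocation that is $k$-P-PROP up to $c$ items, where $3\le k\le n$, has $c=\Omega(\phi(n,k))$.*

A single desirable item without externalities already forces $c\ge1$ for each of our concepts. We may therefore assume throughout this section that $n$ is large. With binary valuations, moving one item gains at most $1$.

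### The Instance

We use a standard fact in the spirit of Kashin (1977), proved in Appendix B.

**Lemma 6.2.** *There is a constant $\delta>0$ such that for every large $R$ and $T=\lfloor\delta R\rfloor$, some matrix $H\in\{-1,1\}^{R\times T}$ satisfies $\|Hy\|_1\ge R\|y\|_2/5$ for all $y\in\mathbb R^T$.*

Let $r=\lfloor n/12\rfloor$. Take such a matrix with $r^2$ rows $H_{pq}$, indexed by $1\le p,q\le r$. There are $T=\Theta(n^2)$ types of items, with $\lfloor n/2\rfloor$ copies of each. Let $\mu_{pq}=(1+H_{pq})/2$, viewed as a binary valuation of the items.

Choose three disjoint *blocks* of $4r$ agents. Each block consists of $r$ pairs of *rivals* $(i_p,i'_p)$ and $r$ pairs of *recipients* $(j_q,j'_q)$. Within each block, set
$$V_{i_p}(i_p,a)=1,\qquad V_{i_p}(j_q,a)=\mu_{pq}(a),\qquad V_{i_p}(j'_q,a)=1-\mu_{pq}(a),$$
and let all other values of $i_p$ be zero. Her rival has the opposite preferences: $V_{i'_p}(\ell,a)=1-V_{i_p}(\ell,a)$ for all $\ell,a$. Thus $D_{i'_p}=-D_{i_p}$.

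Every agent who is not a rival has value $1$ for each item she holds and value $0$ otherwise. The instance is binary, and it has no chores because $V_\ell(\ell,a)=1$ for all $\ell,a$.

**Lemma 6.3.** *For every allocation, there is a block with the following property. If $P$ is its set of recipients and $L$ is the set of agents outside it, then one of its agents $i=i_p$ satisfies*
$$\sum_{j\in P}\sum_{\ell,\ell'\in L}|V_i(j,\pi_\ell)-V_i(j,\pi_{\ell'})|=\Omega(n^4).\tag{5}$$
*In particular, the average of $|D_i(j,\ell)|$ over $P\times L$ is $\Omega(n)$.*

*Proof.* Let $y_\ell\in\mathbb Z^T$ count the items of each type in $\pi_\ell$. For each type, at least $n/2$ agents hold no copy. Hence
$$\sum_{\ell,\ell'\in N}\|y_\ell-y_{\ell'}\|_2\ge\frac1{\sqrt T}\sum_{\ell,\ell'\in N}\|y_\ell-y_{\ell'}\|_1\ge\sqrt T\cdot\frac n2\Big\lfloor\frac n2\Big\rfloor=\Omega(n^3).$$
Any two agents both lie outside some block. So, for some block, the pairs in $L$ contribute at least a third of the left-hand side. Lemma 6.2 gives $\sum_{\ell,\ell'\in L}\|H(y_\ell-y_{\ell'})\|_1=\Omega(n^5)$. For some $p$, the rows $H_{p1},\dots,H_{pr}$ contribute $\Omega(n^4)$ to this sum. Since $H_{pq}=\mu_{pq}-(1-\mu_{pq})$, the triangle inequality yields (5).

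For $j\in P$ and $\ell\in L$, we have $D_i(j,\ell)=V_i(j,\pi_\ell)-V_i(j,\pi_j)$. Each term of (5) is therefore at most $|D_i(j,\ell)|+|D_i(j,\ell')|$, which proves the last claim. ∎

From now on, fix an allocation, take $P$, $L$ and $i$ from Lemma 6.3, and let $i'$ be the rival of $i$. Note that $|P|=2r$ and $|L|\ge8r$.

### Stability

*Proof of Theorem 6.1, part 1.* Let $\kappa=\min\{\lfloor k/2\rfloor,2r\}$. By averaging, some matching of size $\kappa$ between $P$ and $L$ has $\sum|D_i(j,\ell)|=\Omega(n\kappa)$. Either the pairs with $D_i>0$ or those with $D_i<0$ carry at least half of this sum. Swapping these pairs permutes at most $k$ bundles and raises the value of $i$ or of $i'$ by $\Omega(nk)$. ∎

### Groups of Three

Suppose that the allocation is $k$-P-PROP up to $c$ items. By (1),
$$F_t(S)\le c|S|\qquad\text{whenever }t\in S\text{ and }|S|\le k.\tag{6}$$

*Proof of Theorem 6.1, part 2, for $k=3$.* We first apply (6) to pairs. The bundle of an agent who is not a rival is at most $2c$ smaller than the largest bundle. The bundle of any $i_p$ is at most $2c$ smaller than that of a recipient in another block. The bundle of $i'_p$ is at most $2c$ smaller than that of $i_p$. Hence all bundle sizes differ by at most $6c$.

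By (5), there are $j\in P$ and $\ell,\ell'\in L$ such that $\mu=V_i(j,\cdot)$ satisfies
$$X:=\mu(\pi_\ell)-\mu(\pi_{\ell'})=\Omega(n).$$
Let $Y=\mu(\pi_i)-\mu(\pi_{i'})$. Expanding the definitions gives
$$F_i(\{i,j,\ell\})+F_{i'}(\{i',j,\ell'\})=X+Y+|\pi_\ell|+|\pi_j|-2|\pi_i|.$$
The left-hand side is at most $6c$, so $X+Y\le18c$.

Now repeat this computation with $\ell$ and $\ell'$ exchanged and with the partner of $j$, whose valuation in $i$'s eyes is $1-\mu$. We obtain
$$\big(X+|\pi_{\ell'}|-|\pi_\ell|\big)+\big(|\pi_i|-|\pi_{i'}|-Y\big)\le18c,$$
so $X-Y\le30c$. Therefore $X\le24c$, and $c=\Omega(n)$. ∎

### Larger Groups

A larger group can contain both rivals and still have room for a submatrix of $D_i$. The next lemma finds a submatrix with a large sum. It is a real-valued analogue of the Erdős–Spencer bound, and the division of the columns into parts follows Montgomery-Smith (1990).

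**Lemma 6.4.** *Let $B$ be a real matrix with $R$ rows whose entries have average absolute value $\alpha$. Let $\kappa\le R/11$ be a positive integer that is at most the number of columns, and let $d=\min\{\kappa,\lfloor\log_{11}(R/\kappa)\rfloor\}$. Then some submatrix with at most $\kappa$ rows and at most $\kappa$ columns has a sum of absolute value at least $\alpha\kappa\sqrt{d\kappa}/12$.*

*Proof.* Keep only the $\kappa$ columns of largest $\ell_1$-norm, and divide them into $d$ parts of size at most $2\kappa/d$. Give the columns independent uniform signs $\varepsilon$.

For any vector $x$, we have $\mathbb E\langle\varepsilon,x\rangle^4\le3\|x\|_2^4$. The Paley–Zygmund inequality and symmetry then give $\Pr[\langle\varepsilon,x\rangle\ge\|x\|_2/2]\ge3/32>1/11$. Apply this independently to the $d$ parts of a row $B_j$, and use the Cauchy–Schwarz inequality in each part. With probability at least $11^{-d}\ge\kappa/R$,
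$$\langle\varepsilon,B_j\rangle\ge\beta_j:=\sqrt{d/(8\kappa)}\,\|B_j\|_1.$$
Using extra randomness, select each row with probability exactly $\kappa/R$, and only when this event occurs. Let $I$ be the set of selected rows.

The average of the $\beta_j$ is at least $\beta:=\alpha\sqrt{d\kappa/8}$. Thus $\mathbb E\sum_{j\in I}\beta_j\ge\kappa\beta$, while $\mathbb E|I|=\kappa$. Some outcome therefore satisfies
$$\sum_{j\in I}\beta_j\ge\frac\beta2\,(|I|+\kappa).$$
If $|I|>\kappa$, retain only the $\kappa$ selected rows with the largest $\beta_j$. In either case we have at most $\kappa$ rows with $\sum_j\langle\varepsilon,B_j\rangle\ge\kappa\beta/2$. The columns of one of the two signs then give a submatrix whose sum has absolute value at least $\kappa\beta/4$. ∎

*Proof of Theorem 6.1, part 2, for $k\ge4$.* Apply Lemma 6.4 to the matrix $(D_i(j,\ell))_{j\in P,\ell\in L}$ with
$$\kappa=\min\{\lfloor(k-2)/2\rfloor,\lfloor2r/11\rfloor\}=\Theta(k).$$
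Here $\alpha=\Omega(n)$ and $d=\Theta(\min\{k,\log(en/k)\})$. We obtain sets $P'\subseteq P$ and $L'\subseteq L$, each of size at most $\kappa$, such that $\Sigma=\sum_{j\in P',\ell\in L'}D_i(j,\ell)$ satisfies $|\Sigma|=\Omega(k\,\phi(n,k))$.

Let $G=\{i,i'\}$. Since $F_{i'}=-F_i$, inequality (6) gives $|F_i(S)|\le ck$ for every $S\supseteq G$ with $|S|\le k$. On the other hand,
$$\Sigma=F_i(G\cup P'\cup L')-F_i(G\cup P')-F_i(G\cup L')+F_i(G).$$
Hence $|\Sigma|\le4ck$, and $c=\Omega(\phi(n,k))$. ∎

### The Two Ends

For completeness, we record the lower bounds for pairs and for the group of all agents. The first follows from Connor et al. (2026), and the second is a routine discrepancy argument.

**Proposition 6.5.** *Both 2-P-PROP and PROP-Ave may require $\Omega(\sqrt n)$ items, even for binary valuations without chores.*

*Proof.* For binary valuations, 2-P-PROP up to $c$ items gives $D_i(i,j)\le2c$, and hence EF up to $2c$ items. By Theorem 4 of Connor et al., there is a binary instance without chores in which every EF$c'$ allocation has $c'=\Omega(\sqrt n)$.

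For PROP-Ave, form $R=\lfloor n/2\rfloor$ disjoint pairs $(i_p,i'_p)$, and let $I=\{i_1,\dots,i_R\}$. Take $H$ from Lemma 6.2, with one item per column. Set $V_{i_p}(\ell,a)=(1+H_{pa})/2$ for $\ell\in I$ and $V_{i_p}(\ell,a)=(1-H_{pa})/2$ otherwise. Then
$$V_{i_p}(\pi)-V_{i_p}(\pi,U_N)=(Hy)_p,\qquad\text{where }y_a=\mathbf 1[\pi(a)\in I]-R/n.$$
Note that $|y_a|\ge1/3$.

To exclude chores, reset $V_{i_p}(i_p,a)=1$ and $V_{i_p}(i'_p,a)=0$. This changes the $R$ differences above by at most $2T$ in total. Let $V_{i'_p}=1-V_{i_p}$, and give a leftover agent zero values. If $\pi$ is PROP-Ave up to $c$ items, each difference lies in $[-c,c]$. Thus $Rc\ge R\sqrt T/15-2T$, and $c=\Omega(\sqrt n)$. ∎

## 7 A Quantitative Taxonomy

In this section, we compare the concepts by the least $c$ that can be guaranteed in every additive instance with $n$ agents (Table 2).

| Concept | Optimal relaxation | Source |
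|---|---|---|
| General fair share | $1$ | Aziz et al. (2023) |
| EF | $\Theta(\sqrt n)$ | Connor et al. (2026) |
| 2-P-PROP and PROP-Ave | $\Theta(\sqrt n)$ | Theorem 5.2, Proposition 6.5 |
| $k$-P-PROP, $3\le k\le n$ | $\Theta(n\min\{k,\sqrt{k\log(en/k)}\})$ | Theorems 5.2 and 6.1 |
| $k$-stability, $2\le k\le n$ | $\Theta(nk)$ | Theorems 5.2 and 6.1 |

*Table 2: Optimal relaxations under additive externalities.*

**Proposition 7.1.**

1. *$k$-stability up to $c$ items implies $k$-P-PROP up to $c$ items.*
2. *Exact 2-stability implies exact $n$-P-PROP.*
3. *Without externalities, EF1 implies $n$-stability up to one item.*

*Proof.* The matrix $U_S$ is the average of the permutation matrices on $S$, so some permutation has at least as large a benchmark. This proves part 1. Part 2 follows from (1). For part 3, a permutation matters to agent $i$ only through the bundle $\pi_j$ that it gives her. Its benchmark thus equals that of swapping $i$ and $j$. ∎

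Without externalities, EF1 allocations exist for goods and chores (Aziz et al. 2022). The growth in Table 2 is therefore entirely due to externalities. The table also shows that implications between exact concepts need not survive relaxation. Although 2-stability implies $n$-P-PROP, the former costs $\Theta(n)$ items and the latter $\Theta(n^{3/2})$.

## 8 Conclusion

We determined, up to constant factors, how far partial proportionality and stability must be relaxed under additive externalities. Groups of intermediate size are polynomially more demanding than either pairs or the whole population, and one allocation is of optimal order for every $k$.

Our proof is existential, and it is open whether such an allocation can be computed in polynomial time. Our hard instance has $\Theta(n^3)$ items, so one may also ask for tight bounds when there are fewer items. Finally, it would be interesting to determine the optimal relaxation when only certain groups matter, such as the neighborhoods in a social network.

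## Appendix A: Proof of Lemma 5.1

We need the Komlós bound together with a bound of the type proved by Banaszczyk (1998), for the same signs. Both follow from the splitting argument of Karingula and Lovett (2026), which we reproduce in a version for densities.

**Lemma A.1.** *Let $P$ be a probability density on $\mathbb R^d\times\{0,1\}^s$ whose support $\Omega=\{P>0\}$ is bounded. Suppose that $v_1,\dots,v_m\in\mathbb R^d$, padded with zeros, satisfy $\|P(\cdot+6v_p)-P\|_1\le2/3$ for all $p$. Then there are signs $\varepsilon_p$ such that $\operatorname{mean}(P)+\sum_p\varepsilon_pv_p\in\operatorname{conv}\Omega$.*

*Proof.* We use induction on $m$, for all $s\ge0$ at once. For $m=0$, the mean lies in $\operatorname{conv}\Omega$. Otherwise, let $v=3v_m$ and define a density with one more binary coordinate by
$$P'(y,0)=\tfrac12\max\{P(y+v),P(y-v)\},\qquad P'(y,1)=\tfrac12\min\{P(y+v),P(y-v)\}.$$
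Its mean is $(\operatorname{mean}(P),\beta)$, where $\beta=\frac12\big(1-\frac12\|P(\cdot+2v)-P\|_1\big)\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$-distance, so $P'$ satisfies the hypothesis for $v_1,\dots,v_{m-1}$.

By induction, there are signs such that, for $x=\operatorname{mean}(P)+\sum_{p<m}\varepsilon_pv_p$, the point $(x,\beta)$ is a convex combination of points in the support of $P'$. For such a point $(y,0)$, at least one of $y\pm v$ lies in $\Omega$. For a point $(y,1)$, both do, and these points have total weight $\beta$. Hence $x+tv\in\operatorname{conv}\Omega$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\beta\ge2/3$. This interval contains $1/3$ or $-1/3$, which determines $\varepsilon_m$. ∎

**Lemma A.2.** *Let $v_1,\dots,v_m\in\mathbb R^d$ have Euclidean norm at most $1$. Suppose we are given finitely many vectors $u\in\mathbb R^d$ with weights $\lambda\ge1$ such that $\sum e^{-\lambda^2}\le1$. Then some signed sum $\sum_p\varepsilon_pv_p$ lies in*
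$$\mathcal K=\{y:\ \|y\|_\infty\le60\ \text{ and }\ |\langle u,y\rangle|\le180\lambda\|u\|_2\text{ for every given }u\}.$$

*Proof.* Let $\psi(t)=\cos(\pi t/120)/\sqrt{60}$ on $[-60,60]$, and let $\psi$ be zero elsewhere. In this proof, $\pi$ denotes the number. Put $\Psi(y)=\prod_q\psi(y_q)$, so that $P_0=\Psi^2$ is a probability density. Since $\int\psi\psi'=0$, we have $\|\partial_v\Psi\|_2=\pi\|v\|_2/120$. By the Cauchy–Schwarz inequality,
$$\|P_0(\cdot+6v_p)-P_0\|_1\le2\|\Psi(\cdot+6v_p)-\Psi\|_2\le\pi/10<1/3.$$

Under $P_0$, the coordinates are independent, symmetric, and bounded by $60$. Hoeffding's inequality shows that the mass outside $\mathcal K$ is at most $\sum2e^{-9\lambda^2/2}\le2e^{-7/2}<1/12$. Let $P$ be $P_0$ conditioned on $\mathcal K$. Then $\|P-P_0\|_1\le1/6$, so $P$ satisfies the hypothesis of Lemma A.1. Its mean is zero, and its support lies in the convex set $\mathcal K$. ∎

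We now round one binary digit at a time, as in Lovász, Spencer, and Vesztergombi (1986).

*Proof of Lemma 5.1.* For a fractional allocation $x$, write $f(x)=\sum_{a,\ell}f(a,\ell)x(a,\ell)$. Fix a large integer $b$ and a probability vector on $N$ whose entries are multiples of $2^{-b}$ within $2^{-b}$ of $1/n$. Divide every item according to a uniformly random cyclic shift of this vector. Every entry of the resulting $x$ has expectation $1/n$. As $b$ grows, all $f(x)$ and $z(x)$ tend to $\bar f$ and $\bar z$, so the initial errors can be absorbed into $C$.

We proceed in rounds $t=b,\dots,1$. At the start of round $t$, all entries of $x$ are multiples of $2^{-t}$. For each item, an even number of its entries are odd multiples, and we pair these up. For each pair $p=(a,\ell,\ell')$, define
$$v_p=\tfrac13\Big(\big(f(a,\ell)-f(a,\ell')\big)_{f\in\mathcal F},\ \mathbf e_p\Big),$$
where $\mathbf e_p$ is a unit vector in a new coordinate belonging to $p$. Then $\|v_p\|_2^2\le5/9$.

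Apply Lemma A.2 with the vectors $(u,0)$ and $(0,\tilde z)$, where $\tilde z_p=z(a,\ell)-z(a,\ell')$, using the given weights. With probability $1/2$, reverse all of the resulting signs. For each $p$, transfer the signed amount $\varepsilon_p2^{-t}$ of item $a$ from $\ell'$ to $\ell$. The result $x'$ is a fractional allocation with expectation $x$, and its entries are multiples of $2^{-t+1}$. After the last round, we therefore have a uniform lottery over allocations.

In round $t$, each $f(x)$ changes by $O(2^{-t})$, and each $\sum_fu_ff(x)$ changes by $O(2^{-t}\lambda\|u\|_2)$. Summing over $t$ proves (a) and (b).

Every paired entry is at least $2^{-t}$, so
$$\|\tilde z\|_2^2\le\sum_p\big(z(a,\ell)+z(a,\ell')\big)\le2^tz(x).$$
Thus $|z(x')-z(x)|=O\big(2^{-t/2}\lambda\sqrt{z(x)}\big)$, which implies $|\sqrt{z(x')}-\sqrt{z(x)}|=O(2^{-t/2}\lambda)$. Summing over $t$ gives $|\sqrt{z(\pi)}-\sqrt{\bar z}|=O(\lambda)$, and (c) follows by squaring. ∎

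## Appendix B: Proof of Lemma 6.2

Choose the entries of $H$ to be independent uniform signs, and fix a unit vector $y$. The variables $|(Hy)_p|$ are independent and subgaussian with an absolute constant. By Khintchine's inequality, their mean lies in $[1/\sqrt3,1]$. Hence $R/2\le\|Hy\|_1\le2R$ except with probability $e^{-\Omega(R)}$.

The unit sphere of $\mathbb R^T$ has a $1/10$-net with at most $21^T$ points. If $\delta$ is small enough, a union bound shows that some $H$ satisfies both inequalities on the whole net. Let $\Lambda$ be the maximum of $\|Hy\|_1$ on the sphere. Then $\Lambda\le2R+\Lambda/10$, so $\Lambda\le3R$. Every unit vector $y$ therefore satisfies $\|Hy\|_1\ge R/2-3R/10=R/5$. ∎
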